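# Near-Optimal Secretary Matching with Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study memory-bounded algorithms for edge-weighted bipartite secretary matching. A known number $n$ of bidders arrive in random order, and each must immediately be given at most one of $m$ items. The optimal competitive ratio is $1/e$ (Kesselheim, Radke, Tönnis and Vöcking, ESA 2013), but a direct implementation of the optimal algorithm stores $\Theta(m^2)$ weights. Our main result is a $(1/e-\varepsilon)$-competitive algorithm that uses $O(m/\varepsilon)$ words, whatever the number of bidders and the range of the weights. We also show that $\Omega(m)$ bits are necessary for any constant ratio.

The algorithm comes from a reduction to a sparsification problem, in which the sparse graph has to retain a good matching only after its vertices are randomly subsampled. We give a streaming sparsifier that, in this sense, recovers almost $3/8$ of the weight of the optimal edges that it fails to keep. This suffices because $3/8>1/e$.

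## 1 Introduction

A seller has one item, and $n$ bidders appear in random order. Each bid must be taken or refused on the spot. The classical secretary rule collects a $1/e$ fraction of the highest bid in expectation, which is best possible as $n$ grows. The only bid that it remembers is the largest one so far.

The optimal ratio is also known for two basic extensions. With $k$ identical items it is $1-\Theta(1/\sqrt k)$, as shown by Kleinberg [Kle05]. With $m$ different items and bidders who want one item each, the problem is called *secretary matching* [KP09]. Kesselheim, Radke, Tönnis and Vöcking [KRTV13] showed that its optimal ratio is still $1/e$. Both algorithms repeatedly solve an offline problem on past arrivals, and so they remember far more than the classical rule does.

Qiao and Zhang [QZ25] asked how much memory optimality requires. For identical items they showed that $O(\log k)$ words suffice, by replacing the offline computation with a streaming estimate of one quantile.

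For secretary matching, the offline computation is a maximum-weight matching. A direct implementation keeps the $m$ heaviest edges at each item, which takes $\Theta(m^2)$ words. The single threshold of [QZ25] is now replaced by $m$ interacting prices. Since each item has only one copy, these prices need not concentrate, and one late bidder can change the optimum along a long alternating path. This leads to the following question.

> *Can secretary matching approach the ratio $1/e$ with a constant number of words per item?*

### 1.1 Problem Setup

**Notations.** An instance is a bipartite graph $G$ between bidders $[n]$ and items $[m]$, in which each edge $f=ij$ has a weight $w_f>0$. For a subgraph $H$, we write $w(H)$ for its total weight and $\mathsf{OPT}(H)$ for the largest weight of a matching in it. We abbreviate $\mathsf{OPT}=\mathsf{OPT}(G)$. The graph $H^{(D)}$ consists of the $D$ heaviest edges of $H$ at each item.

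Throughout, $\tau=1/e$ and $s=\tau/t$. We use the average
$$\langle F\rangle=\int_\tau^1F(t,s)\,\frac{dt}{t}.$$
It has total mass $1$ and is unchanged when $s$ and $t$ are exchanged.

**Problem 1 (Secretary matching).** The algorithm is given $n$ and $m$. The bidders arrive in uniformly random order, each revealing her edges and their weights. The algorithm must at once either reject the bidder or match her to an unmatched item. It is *$\alpha$-competitive* if its expected weight is at least $\alpha\cdot\mathsf{OPT}$ on every instance.

**Sparsification.** The following two notions play the role that quantile estimation has in [QZ25].

**Definition 1 (Sparsifier).** A *sparsifier* first reads a prefix of the stream, whose length may be random. When each later bidder arrives, it outputs a subset of her edges. Let $P$ be the set of later bidders and $H$ the graph of output edges. We require that, conditioned on $(P,H)$, the arrival order of $P$ is uniform.

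**Definition 2 (Sampled value).** For $t\in[\tau,1]$, let $H(t)$ be the induced subgraph of $H$ that keeps each bidder with probability $t$ and each item with probability $s$, independently. The *sampled value* of $H$ is
$$\mathsf{Val}(H)=\big\langle\,\mathbb E[\mathsf{OPT}(H(t))]\,\big\rangle .$$

**Memory model.** A word holds a weight, a number obtained from weights by arithmetic, an integer of size $\mathrm{poly}(n,m,1/\varepsilon)$, or a random timestamp. Algorithms may sample from standard distributions. They cannot reread past inputs or outputs. All memory bounds hold in the worst case.

For integer weights at most $W$, words of $O(\log(nmW/\varepsilon))$ bits suffice. In particular, timestamps serve only to order events. They can therefore be replaced by $\mathrm{poly}(n,m,1/\varepsilon)$ discrete slots, at the cost of a tie with probability at most $\varepsilon$.

### 1.2 Our Results

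Our main result answers the question affirmatively.

**Theorem 1.** *For every $\varepsilon\in(0,1/e)$, there is a $(1/e-\varepsilon)$-competitive algorithm for secretary matching that uses $O(m/\varepsilon)$ words.*

For example, $O(m\log m)$ words give the ratio $1/e-1/\log m$. The theorem also covers the secretary problem on transversal matroids when each element reveals its neighbors on arrival. This is the case in which all edges of a bidder have the same weight.

**Reduction to sparsification.** The first ingredient shows that an online algorithm can collect the sampled value.

**Proposition 1.** *Suppose that a sparsifier uses $M$ words and outputs $H$. For every integer $D\ge1$, there is a secretary matching algorithm that uses $M+O(mD)$ words and has expected weight at least $\mathbb E[\mathsf{Val}(H^{(D)})]$. Here ties in $H^{(D)}$ are broken by random labels of the bidders.*

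**A sparsifier for the sampled value.** The second ingredient is the main technical result.

**Theorem 2.** *For every $\varepsilon\in(0,1/e)$, there are an integer $D=O(1/\varepsilon)$ and a sparsifier using $O(m\log(1/\varepsilon))$ words whose output satisfies, under any tie-breaking rule,*
$$\mathbb E[\mathsf{Val}(H^{(D)})]\ge(1/e-\varepsilon)\,\mathsf{OPT}.$$

Theorem 1 follows immediately from these two statements. We neither prove nor need that $H$ contains a nearly optimal matching of $G$.

**A lower bound.** For fixed $\varepsilon$, Theorem 1 is optimal up to the word size.

**Theorem 3.** *Let $\alpha\in(0,1]$ and $m\ge5/\alpha$. Every $\alpha$-competitive algorithm for secretary matching uses $\Omega(\alpha^3m)$ bits, even if $n=m$, all weights are $1$, and the current time and a random string are available for free.*

The constant hidden in Theorem 1 is absolute but very large. We leave open whether linear memory allows a ratio of exactly $1/e$.

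### 1.3 Related Work

**Secretary matching and its variants.** Korula and Pál [KP09] gave a $1/8$-competitive algorithm that computes one price per item from a sample. Kaplan, Naori and Raz [KNR21] determined its exact ratio, $3-2\sqrt2\approx0.172$. The ratio $1/e$ is due to [KRTV13].

Reiffenhäuser [Rei19] attained $1/e$ truthfully, by matching all past bidders to the items that are still available. Proposition 1 uses her rule and her observation that availability is independent of the set of arrivals. We give a self-contained continuous-time proof, which identifies the joint law as a product measure.

Optimal ratios are also known for vertex arrivals in general graphs [EFGT20] and for matroids [ABH+26]. We are not aware of an earlier secretary matching algorithm that approaches $1/e$ in near-linear memory.

**Matching in streams.** For adversarial vertex arrivals, near-linear memory cannot beat the ratio $1-1/e$, even if the matching is chosen at the end [Kap13]. For randomly ordered edges, Bernstein [Ber20] obtained $2/3-\varepsilon$ in unweighted graphs by learning a filter from a prefix. Farhadi, Hajiaghayi and Mahdavi [FHM26] recently obtained $1-\varepsilon$ for weighted matching in that model. Those algorithms commit to a matching only at the end. In our model the edges of a bidder arrive together, and the reduction needs the retained graph to be independent of the order of the later arrivals.

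Ahmadian, Cohen and Roghani [ACR26a, ACR26b] study sparsifiers that keep few edges per arriving vertex when the vertices are drawn independently from given distributions. Our instance is arbitrary and unknown.

**Sources of the techniques.** Several ingredients have close predecessors.

- Charging a missing edge to the loads near its endpoints is the idea behind edge-degree constrained subgraphs [BS15, AB19].
- Completing a matching by a spread-out fractional matching is a standard method in stochastic matching [BFHR19].
- Keeping one load per weight level comes from online allocation with free disposal [DHK+13].
- Deciding whether a bidder is in the sample only after computing her choice is the coupling of [KP09].

The new parts are the inequality that combines these ideas without loss in the ratio (Lemma 3), and a way to compute the required loads in linear memory.

## 2 Proof Overview

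### 2.1 What the Online Rule Needs

Give the bidders independent uniform arrival times in $[0,1]$. From time $\tau$ on, serve each new bidder according to a maximum-weight matching between all bidders seen so far and the available items. If items left out of this matching are discarded at a suitable rate, then at time $t$ the items are available independently with probability $s$. The expected weight collected on a graph $H$ is then exactly $\mathsf{Val}(H)$.

Each edge survives in $H(t)$ with probability $ts=\tau$. Hence every optimal edge that belongs to $H$ contributes a $1/e$ fraction of its weight. This argument leaves many vertices unused: when one endpoint of an optimal edge disappears, the other is idle. We use the idle vertices to pay for the optimal edges that are missing from $H$.

### 2.2 Paying for the Missing Edges

Suppose first that all weights are $1$. Each bidder lists $K$ edges and puts mass $1/K$ on each. The *load* $Y_j$ of an item is the total mass on its edges. Give each edge at $j$ the score $\psi(Y_j)$, where
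$$\psi(y)=\begin{cases}1,&0\le y\le1/3,\\[2pt] \dfrac{3-y}{2(1+y)},&1/3\le y\le3,\\[6pt] 0,&y\ge3.\end{cases}\tag{1}$$
Assume that the lists are in equilibrium, meaning that every bidder lists her highest-scoring edges.

If an optimal edge $ij$ is not listed, write its weight as $\psi(Y_j)+(1-\psi(Y_j))$. The first term is at most the average score on the list of $i$, so we charge it to the items on that list. We charge the second term to $j$. An item of load $Y$ is thus charged at most
$$h\psi(Y)+\sigma(1-\psi(Y)).$$
Here $h$ is the part of the load that comes from bidders whose optimal edge is missing, and $\sigma\in\{0,1\}$ indicates whether the item's own optimal edge is missing.

The item is idle with probability at least $s-\tau+\sigma\tau$. The load that it receives from idle bidders has mean at least $(t-\tau)Y+\tau h$, and is concentrated when $K$ is large. The item can therefore collect about
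$$v_\sigma(Y,h)=\big\langle\min\{s-\tau+\sigma\tau,\ (t-\tau)Y+\tau h\}\big\rangle.\tag{2}$$
We show that this is always at least $3/8$ of the charge. The fixed gap between $3/8$ and $1/e$ means that the equilibrium is needed only to constant accuracy.

### 2.3 A Few Technical Details

**Finding the loads.** We run best-response dynamics with decaying loads for a constant number of rounds, each on a fresh part of the prefix. Loads are updated after every bidder, so an item stops attracting edges once it is overloaded. The entire history of the loads is consequently short enough to store. Each later bidder responds to a random moment of each round. This makes the loads in the prefix nearly unbiased estimates of those of the later bidders.

**Handling weights.** Each item has one load for each weight level, and an edge affects a constant number of levels just below its weight. Levels far below the heaviest recorded edge of an item are forgotten. This removes the dependence on the range of the weights.

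## 3 Sparsification in Linear Memory

In this section we prove Theorem 2.

### 3.1 The Algorithm

**Parameters.** Let $\gamma>0$ be a sufficiently small absolute constant such that $1/\gamma$ is an integer. It suffices to treat $\varepsilon\le\gamma^4$ and to prove the theorem with an error of $O(\varepsilon)$. Set
$$Q=T=\gamma^{-2},\qquad B=\gamma^{-8},\qquad \Lambda=6\gamma^{-3},$$
$$K=\lceil BT/\varepsilon\rceil,\qquad p=B/K,\qquad Q'=Q+\lceil\log_{1+\gamma}(K/\varepsilon)\rceil.$$
Note that $pT\le\varepsilon$. In this section, $O(\cdot)$ hides constants that do not depend on $\gamma$, while $O_\gamma(\cdot)$ may depend on it.

**Cells.** A *cell* is a pair $c=(j,\ell)$ of an item and an integer level. Its *width* is $d_c=(1+\gamma)^\ell-(1+\gamma)^{\ell-1}$. An edge $f=ij$ has level $\ell(f)=\lfloor\log_{1+\gamma}w_f\rfloor$, and it *covers* the cells
$$C(f)=\{(j,\ell):\ell(f)-Q<\ell\le\ell(f)\}.$$
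Since $(1+\gamma)^{-Q}\le\gamma$, we have
$$(1-2\gamma)w_f\le\sum_{c\in C(f)}d_c\le w_f.\tag{3}$$
Sums over cells range over the finitely many cells covered by edges of $G$.

**Scores.** The algorithm maintains a *log* of edges and a load $X_c$ for each cell. The cell $(j,\ell)$ becomes *dead* once an edge at $j$ of level at least $\ell+Q'$ has been logged. Until then it is *live*. Put $\lambda_c=\psi(X_c)$ for live cells and $\lambda_c=0$ for dead cells. The current *score* of an edge $f$ is $\sum_{c\in C(f)}d_c\lambda_c$. Ties between scores are broken by item index.

We first describe the sparsifier as an offline process. Lemma 2 implements it in a stream.

> **Algorithm 1.** Start with an empty log, all loads zero, and $P_0=[n]$. In round $r=1,\dots,T$:
>
> 1. Multiply all loads by $1-\gamma$.
> 2. Give each $i\in P_{r-1}$ an independent uniform stamp $\theta_i^r\in[0,1]$. In increasing order of stamps, each bidder takes the following turn.
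>    - (a) Let $R_i^r$ be her $K$ highest-scoring edges among those of positive score, or all such edges if there are fewer than $K$.
>    - (b) Independently with probability $p$, she is *sampled*. In that case, log every $f\in R_i^r$ and add $\gamma/B$ to the load of every cell that it covers.
> 3. Let $P_r$ be the set of bidders not yet sampled, and let $L_c^r$ be the current load of $c$.
>
> After the last round, let $P=P_T$. Call an edge *faint* if it covers a cell that is now dead. For $i\in P$, define $\widehat R_i^r$ as in Step 2(a), using the scores at her turn in round $r$ but considering only edges that are not faint. Output $H=\bigcup_{i\in P}\bigcup_r\widehat R_i^r$.

**Lemma 1.** *In each round, at most $\Lambda B$ logged edges cover any given cell. Consequently $L_c^r\le\Lambda$.*

*Proof.* A logged edge has positive score, so at that moment it covers a cell of load less than $3$. If the edge also covers $c$, this cell belongs to the same item and lies within $Q-1$ levels of $c$. There are fewer than $2Q$ such cells. Each can play this role at most $3B/\gamma$ times in a round, because its load grows by $\gamma/B$ each time. The total is at most $6QB/\gamma=\Lambda B$. Hence $L_c^r\le(1-\gamma)L_c^{r-1}+\gamma\Lambda$, and the second claim follows by induction. ∎

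**Lemma 2.** *Algorithm 1 can be implemented as a sparsifier that uses $O_\gamma(m\log(1/\varepsilon))$ words.*

*Proof.* Draw all coins and stamps in advance. Give bidder $i$ the key $(r,\theta_i^r)$ if she is sampled in round $r$. If she is never sampled, give her the key $(T+1,u_i)$, where $u_i$ is a fresh uniform number. The keys are i.i.d. Sorting the bidders by key thus gives a uniform permutation that is independent of the sorted sequence of keys.

We may therefore generate the sorted keys and attach them to the bidders as they arrive. The number of bidders sampled in round $r$ is drawn from $\mathsf{Binomial}(|P_{r-1}|,p)$, and their stamps are generated one at a time as uniform order statistics. The sampled bidders form the prefix, and they are the only ones who change the loads. The stamps of a bidder in $P$ are independent of all keys, so they can be drawn when she arrives. Since $(P,H)$ does not depend on the numbers $u_i$, the order of $P$ is uniform given $(P,H)$.

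For each logged edge, store its item, level, round and stamp. Delete the record once all cells covered by the edge are dead. The remaining records determine which cells are dead, and they determine the load of every live cell at every past moment. This is enough to compute $R_i^r$ for a sampled bidder. It is also enough to compute $\widehat R_i^r$ for $i\in P$, because an edge that is not faint covers only cells that were always live.

The records at an item occupy at most $Q'=O_\gamma(\log(1/\varepsilon))$ levels. By Lemma 1, each level has at most $T\Lambda B$ records. Processing the current bidder takes $O(m)$ further words. ∎

### 3.2 Overview of the Analysis

We mostly work with the graph $H^\circ=\bigcup_{i\in P}\bigcup_rR_i^r$, and pass to $H^{(D)}$ at the end.

**Kept and missing edges.** Fix a maximum-weight matching of $G$. Split its edges whose bidders lie in $P$ into the set $M_0$ of edges in $H^\circ$ and the set $M_1$ of all others. Then
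$$\mathbb E[w(M_0)+w(M_1)]=(1-p)^T\,\mathsf{OPT}\ge(1-\varepsilon)\mathsf{OPT}.\tag{4}$$

**Averaged lists.** For an edge $f$ at a bidder $i\in P$, let
$$x_f^r=\frac1K\sum_{q=1}^r\gamma(1-\gamma)^{r-q}\,\mathbf 1\{f\in R_i^q\}.$$
The vector $x^r$ is supported on $H^\circ$. Its entries are at most $1/K$, and they sum to at most $1$ at each bidder.

Let $Y_c^r$ be the sum of $x_f^r$ over the edges that cover $c$. Let $h_c^r$ be the part of this sum that comes from bidders matched in $M_1$. Let $\sigma_c$ indicate whether the item of $c$ is matched in $M_1$. With $v_\sigma$ as in (2), define
$$V^r=\sum_cd_c\,v_{\sigma_c}(Y_c^r,h_c^r),\qquad V=\max_r\mathbb E[V^r].$$

**The potential.** Let $\Psi(y)=\int_0^y\psi$. The function $\psi$ is non-increasing and $9/8$-Lipschitz. From (1) we also have
$$\tfrac12\min\{1,y\}\le\Psi(y)\le2\min\{1,y\},\qquad y\psi(y)\le\min\{1,\Psi(y)\},\qquad 1-\psi(y)\le3\Psi(y).\tag{5}$$
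Define
$$\varphi_r=\mathbb E\sum_cd_c\Psi(L_c^r),\qquad\varphi=\max_r\varphi_r.$$

**The plan.** Lemma 4 shows that the idle vertices earn almost $V$. Lemma 8 shows that $V$ is almost $\frac38\mathbb E[w(M_1)]$ or more. All errors are either $O(\varepsilon)\mathsf{OPT}$ or $O(\gamma)(\varphi+V)$. Those of the second kind are harmless because $\varphi=O(V)$, by Lemma 5.

### 3.3 The Analysis

The following inequality is proved in Appendix A.

**Lemma 3.** *For all $0\le h\le Y$ and $\sigma\in\{0,1\}$,*
$$v_\sigma(Y,h)\ge\tfrac38\big[h\psi(Y)+\sigma(1-\psi(Y))\big]\qquad\text{and}\qquad v_\sigma(Y,h)\ge\tfrac1{10}\min\{1,Y\}.$$

We start by turning the averaged lists into matchings of the subsampled graph.

**Lemma 4.** *For every outcome of Algorithm 1 and every $r$,*
$$\mathsf{Val}(H^\circ)\ge(\tau-1/K)\,w(M_0)+\big(1-O(K^{-1/2})\big)V^r.$$

*Proof.* Omit the superscript $r$ and fix $t\in(\tau,1)$. In $H^\circ(t)$, take all surviving edges of $M_0$. Their expected weight is $\tau\,w(M_0)$.

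Call a vertex *idle* if it survives and is not matched by these edges. Bidder $i$ is idle with probability $a_i$, where $a_i=t-\tau$ if she is matched in $M_0$ and $a_i=t$ otherwise. Similarly, item $j$ is idle with probability $b_j\in\{s-\tau,s\}$. Endpoints of $M_1$ have the larger of the two values. In any set of vertices that contains no edge of $M_0$, the events of being idle are independent.

*A fractional solution.* At each item $j$, scan the edges in decreasing order of weight. Give the edge $ij$ the value $z_{ij}=a_ix_{ij}$, truncated so that the total at $j$ does not exceed $b_j$. Then
$$\sum_fw_fz_f=\sum_j\int_0^\infty\min\Big\{b_j,\sum_{i:\,w_{ij}\ge y}a_ix_{ij}\Big\}\,dy.$$
An edge covering $(j,\ell)$ has weight at least $(1+\gamma)^\ell$. Splitting each integral at the powers of $1+\gamma$ therefore bounds the right side from below by
$$F(t)=\sum_cd_c\min\{s-\tau+\sigma_c\tau,\ (t-\tau)Y_c+\tau h_c\}.$$
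Note that $\langle F\rangle=V^r$. Now reset $z_f$ to zero for $f\in M_0$, which loses at most $w(M_0)/K$.

*Restricting it to idle vertices.* Put $\hat z_{ij}=z_{ij}/(a_ib_j)$ if both $i$ and $j$ are idle, and $\hat z_{ij}=0$ otherwise. Then
$$\mathbb E[\hat z_{ij}]=z_{ij},\qquad \hat z_{ij}\le\eta:=\frac1{K(s-\tau)}.$$
Let $\delta_u$ be the sum of $\hat z$ over the edges at a vertex $u$.

Fix an edge with $z_{ij}>0$, and condition on both endpoints being idle. The other terms of $\delta_i$ are then independent, lie in $[0,\eta]$, and have total mean at most $\sum_{j'}z_{ij'}/a_i\le1$. Their sum has variance at most $\eta$. The conditional mean of $(\delta_i-1)^+$ is thus at most $\eta+\sqrt\eta$. The same holds for $\delta_j$, since $\sum_{i'}z_{i'j}/b_j\le1$.

The values $\hat z_{ij}/\max\{1,\delta_i,\delta_j\}$ form a fractional matching on the idle vertices, and
$$\frac1{\max\{1,\delta_i,\delta_j\}}\ge1-(\delta_i-1)^+-(\delta_j-1)^+.$$
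Its expected weight is therefore at least $(1-4\sqrt\eta)\sum_fw_fz_f$; this is trivial when $\eta>1$. By integrality of the bipartite matching polytope,
$$\mathbb E[\mathsf{OPT}(H^\circ(t))]\ge(\tau-1/K)\,w(M_0)+(1-4\sqrt\eta)F(t).$$

Finally, $F(t)\le\sum_cd_c\min\{1,Y_c\}\le10V^r$ by Lemma 3. Also $\langle\sqrt\eta\rangle=O(K^{-1/2})$, because $(s-\tau)^{-1/2}$ is integrable. Averaging over $t$ proves the lemma. ∎

Next we compare the loads of the sampled bidders with those of the later bidders. Small loads are not concentrated, but $\psi$ is constant on $[0,1/3]$, so in that range only their means will matter. Accordingly, define
$$\Delta_c^r=|L_c^r-Y_c^r|\cdot\mathbf 1\big\{\max\{L_c^r,Y_c^r\}>1/3\big\}.$$

**Lemma 5.** *For every $r$,*
$$\sum_cd_c\,\mathbb E[\Delta_c^r]=O(\gamma\varphi)\qquad\text{and}\qquad0\le\sum_cd_c\,\mathbb E[L_c^r-Y_c^r]\le O(\gamma\varphi).$$
*Moreover, $\varphi\le40V$.*

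*Proof.* Fix $c$ and $r$, and omit them from the notation. Let $N_q$ count the bidders $i\in P_{q-1}$ whose list $R_i^q$ has an edge covering $c$. Among these, let $N_q'$ count those sampled in round $q$, and let $N_q''$ count those in $P$. The coefficients $\alpha_q=\gamma(1-\gamma)^{r-q}$ sum to at most $1$, and
$$L=\sum_{q\le r}\alpha_q\frac{N_q'}B,\qquad Y=\sum_{q\le r}\alpha_q\frac{N_q''}K.$$
We compare both with $\widetilde Y=\sum_{q\le r}\alpha_qN_q/K$.

A bidder's coin is independent of everything that precedes it, including her list. Thus $N_q'-pN_q$ is a sum of martingale differences, with mean zero and variance at most $p\,\mathbb E[N_q]=\mathbb E[N_q']$. Using $p=B/K$ and the Cauchy–Schwarz inequality,
$$\mathbb E[\widetilde Y]=\mathbb E[L],\qquad\mathbb E[(L-\widetilde Y)^2]\le\sum_q\alpha_q\frac{\mathbb E[N_q']}{B^2}=\frac{\mathbb E[L]}B.$$
Given her list, a bidder counted by $N_q$ fails to be in $P$ with probability at most $pT\le\varepsilon$. Since $Y\le\widetilde Y$, this gives
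$$0\le\mathbb E[L-Y]=\mathbb E[\widetilde Y-Y]\le\varepsilon\,\mathbb E[L].$$
By Markov's inequality, $\max\{L,Y\}>1/3$ has probability at most $6\,\mathbb E[L]$. Another application of Cauchy–Schwarz gives
$$\mathbb E[\Delta]\le\varepsilon\,\mathbb E[L]+\sqrt{\mathbb E[L]/B}\cdot\sqrt{6\,\mathbb E[L]}=O(\gamma^4)\,\mathbb E[L].$$
Lemma 1 and (5) imply $L\le2\Lambda\Psi(L)$, so $\sum_cd_c\mathbb E[L_c^r]=O(\gamma^{-3}\varphi)$. The first two claims follow.

For the last claim, note that $y-\Psi(y)$ is $1$-Lipschitz and vanishes on $[0,1/3]$. Hence $\Psi(Y)\ge\Psi(L)-(L-Y)-\Delta$. Choosing $r$ with $\varphi_r=\varphi$, we get
$$\mathbb E\sum_cd_c\Psi(Y_c^r)\ge(1-O(\gamma))\varphi\ge\varphi/2.$$
By Lemma 3 and (5), $V^r\ge\frac1{20}\sum_cd_c\Psi(Y_c^r)$, which completes the proof. ∎

For $i\in P_{r-1}$, let $U_i^r$ be the total score of $R_i^r$ at her turn, divided by $K$. The next lemma is the approximate equilibrium condition. On average, the best responses score little more than the mass already present.

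**Lemma 6.** *Let $\beta_r=\mathbb E\sum_cd_cL_c^r\psi(L_c^r)$. Then*
$$\frac1T\sum_{r=1}^T\mathbb E\sum_{i\in P_{r-1}}U_i^r\le\frac1T\sum_{r=1}^T\beta_r+O(\gamma\varphi).$$
*In particular, the left side is $O(\varphi)$.*

*Proof.* During round $r$, the load of $c$ rises from $(1-\gamma)L_c^{r-1}$ to $L_c^r$ in steps of $\gamma/B$, where $L_c^0=0$. Since $\psi$ is non-increasing, the sum of $(\gamma/B)\psi(X_c)$ over these steps, evaluated just before each step, is at most
$$\Psi(L_c^r)-\Psi\big((1-\gamma)L_c^{r-1}\big)+\frac\gamma B\big(1-\psi(L_c^r)\big).\tag{6}$$
As $\lambda_c\le\psi(X_c)$, multiplying (6) by $d_c$ and summing over $c$ gives an upper bound on
$$\frac{\gamma K}B\sum_{i\text{ sampled in round }r}U_i^r.$$
Each coin is independent of the corresponding $U_i^r$, so this quantity has expectation $\gamma\,\mathbb E\sum_{i\in P_{r-1}}U_i^r$.

The function $\psi$ is Lipschitz and vanishes beyond $3$. Hence, for all $y\ge0$,
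$$\Psi(y)-\Psi((1-\gamma)y)\le\gamma y\,\psi((1-\gamma)y)\le\gamma y\,\psi(y)+O(\gamma^2)\Psi(y).$$
Substituting this and the last inequality of (5) into (6) yields
$$\mathbb E\sum_{i\in P_{r-1}}U_i^r\le\frac{\varphi_r-\varphi_{r-1}}\gamma+\beta_{r-1}+O(\gamma\varphi).$$
Now average over $r$. We have $\varphi_0=\beta_0=0$ and $\beta_T\ge0$, and the first term telescopes to $\varphi_T/(\gamma T)\le\gamma\varphi$. The final claim holds because $\beta_r\le\varphi_r$ by (5). ∎

We also need to know that forgetting low levels costs little.

**Lemma 7.** *For every outcome, the dead cells have total width at most $\varepsilon\,\mathsf{OPT}$, and every matching of faint edges has weight at most $\varepsilon\,\mathsf{OPT}$.*

*Proof.* Only items with a logged edge have dead cells or faint edges. For such an item $j$, let $f_j$ be its heaviest logged edge. The total width of its dead cells, and the weight of each of its faint edges, are at most
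$$(1+\gamma)^{\ell(f_j)-Q'+Q}\le(\varepsilon/K)\,w_{f_j}.$$
A bidder logs at most $K$ edges in total. The edges $f_j$ therefore split into $K$ matchings, and $\sum_jw_{f_j}\le K\cdot\mathsf{OPT}$. ∎

We can now pay for the missing edges.

**Lemma 8.** $V\ge\big(\tfrac38-O(\gamma)\big)\mathbb E[w(M_1)]-O(\varepsilon)\mathsf{OPT}$.

*Proof.* Fix an outcome and a round $r$, and omit the superscript $r$. Evaluate $\lambda_c$ at the end of this round, and let $g(f)$ be the corresponding score. Scores do not increase after Step 1 of a round. For each $i\in P$, the choice of $R_i$ therefore implies
$$g(f)\le U_i\ \text{ for every edge }f\notin R_i\text{ at }i,\qquad\text{and}\qquad\sum_{f\text{ at }i}x_f\,g(f)\le U_i.\tag{7}$$
The second inequality uses that the entries of $x$ at $i$ are at most $1/K$ and sum to at most $1$.

Apply the first inequality to the edges of $M_1$, and the second to the bidders of $P$ that are not matched in $M_1$. Adding them gives
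$$\sum_{f\in M_1}g(f)+\sum_cd_c\lambda_c(Y_c-h_c)\le\sum_{i\in P_{r-1}}U_i.$$
By (3), $(1-2\gamma)w_f\le g(f)+\sum_{c\in C(f)}d_c(1-\lambda_c)$. Distinct edges of $M_1$ cover disjoint sets of cells, so
$$(1-2\gamma)\,w(M_1)\le\Big[\sum_{i\in P_{r-1}}U_i-\sum_cd_cL_c\psi(L_c)\Big]+\sum_cd_cE_c,\tag{8}$$
where
$$E_c=L_c\psi(L_c)-\lambda_c(Y_c-h_c)+\sigma_c(1-\lambda_c).$$

*Live cells.* Omit the subscript $c$. If $c$ is live, then
$$E=(L-Y)\psi(L)+h\psi(L)+\sigma(1-\psi(L)).\tag{9}$$
The first term is within $\Delta$ of $L-Y$. The difference $|\psi(L)-\psi(Y)|$ is at most $\min\{1,9\Delta/8\}$. When this difference is nonzero, we have $\min\{L,Y\}<3$ and $\Delta=|L-Y|$, so $h\le Y\le3+\Delta$. It follows that $h\,|\psi(L)-\psi(Y)|=O(\Delta)$. By Lemma 3, the right side of (9) is therefore at most
$$\tfrac83\,v_\sigma(Y,h)+(L-Y)+O(\Delta).\tag{10}$$

*Dead cells.* If $c$ is dead, then $E$ exceeds the right side of (9) by
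$$\psi(L)(Y-h+\sigma)\le L\psi(L)+|L-Y|+1\le3+\Delta.$$
Thus (10) bounds $E$ after adding $3$. By Lemma 7, these additions contribute at most $3\varepsilon\,\mathsf{OPT}$ to (8).

*Summing up.* Take expectations in (8) and average over $r$. Lemma 6 bounds the bracket by $O(\gamma\varphi)$, and Lemma 5 does the same for the last two terms of (10). We obtain
$$(1-2\gamma)\,\mathbb E[w(M_1)]\le\tfrac83V+O(\gamma\varphi)+3\varepsilon\,\mathsf{OPT}.$$
The lemma follows from $\varphi\le40V$. ∎

*Proof of Theorem 2.* Lemma 2 gives the memory bound. It remains to pass from $H^\circ$ to $H^{(D)}$ and combine the estimates.

Every edge of $H^\circ$ that is not faint belongs to $H$. An edge of $H\setminus H^{(D)}$ weighs at most $1/D$ times the total weight of $H$ at its item. By Lemma 7, deleting the edges outside $H^{(D)}$ from any matching of $H^\circ$ thus loses at most $\varepsilon\,\mathsf{OPT}+w(H)/D$. Hence
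$$\mathsf{Val}(H^{(D)})\ge\mathsf{Val}(H^\circ)-\varepsilon\,\mathsf{OPT}-w(H)/D.\tag{11}$$

To bound $w(H)$, observe that every load is an integer multiple of $\gamma^T/B$. A positive value of $\lambda_c$ is therefore at least $\gamma^T/(8B)$. Also, $d_c\ge\gamma(1+\gamma)^{-Q-1}w_f$ for every $c\in C(f)$. So an edge of positive score weighs at most $O_\gamma(1)$ times its score.

The total score of $\widehat R_i^r$ is at most that of $R_i^r$, which is $KU_i^r$. Lemma 6 now gives $\mathbb E[w(H)]=O_\gamma(K\varphi)$. We can thus fix $D=O_\gamma(K)=O_\gamma(1/\varepsilon)$, independently of the instance, such that $\mathbb E[w(H)]/D\le\gamma\varphi\le40\gamma V$.

Apply Lemma 4 to a round with $\mathbb E[V^r]=V$. Using (11), the bounds $1/K\le\varepsilon$ and $K^{-1/2}\le\gamma$, and then Lemma 8, we get
$$\begin{aligned}\mathbb E[\mathsf{Val}(H^{(D)})]&\ge\tau\,\mathbb E[w(M_0)]+(1-O(\gamma))V-O(\varepsilon)\mathsf{OPT}\\&\ge\tau\,\mathbb E[w(M_0)]+\big(\tfrac38-O(\gamma)\big)\mathbb E[w(M_1)]-O(\varepsilon)\mathsf{OPT}.\end{aligned}$$
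Since $3/8>\tau$, the coefficient of $\mathbb E[w(M_1)]$ is at least $\tau$ for a sufficiently small absolute constant $\gamma$. By (4), the right side is then at least $(\tau-O(\varepsilon))\mathsf{OPT}$. ∎

## 4 A Linear Memory Lower Bound

The idea is that an algorithm must remember enough to avoid allocating an item twice.

*Proof of Theorem 3.* Suppose that the algorithm has $b$ bits of memory. Consider the instance in which bidder $i$ has a single unit-weight edge, to item $i$. Here $\mathsf{OPT}=m$. Fix the random string. Divide the stream into $q=\lceil4/\alpha\rceil\le m$ consecutive blocks, each of length at most $2m/q$.

For a memory state at the end of block $a$, consider the set of items that the algorithm allocates on at least one continuation from that state. Continuations range over all sequences of unit-weight bidders of the remaining length. Let $Z_a$ be this set for the state actually reached, and define $Z_0$ from the initial state. Then $Z_0\supseteq Z_1\supseteq\dots\supseteq Z_q$.

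An item allocated in block $a$ lies in $Z_{a-1}$. It does not lie in $Z_a$, since otherwise some input would make the algorithm allocate it twice. The sets $I_a=Z_{a-1}\setminus Z_a$ are disjoint. Each is determined by two memory states, so it has at most $4^b$ possible values.

For a fixed set $I$, the number of bidders in block $a$ whose item lies in $I$ is hypergeometric, with mean at most $2|I|/q$. By [Hoe63], a hypergeometric variable $N$ with $\ell$ draws satisfies
$$\mathbb E\exp\big(u(N-\mathbb EN)\big)\le\exp(u^2\ell/8)\qquad\text{for all real }u.$$
The expected maximum of $J$ such centered variables is therefore at most $\sqrt{(\ell/2)\ln J}$. We apply this with $J=4^b$ and $\ell\le2m/q$, and sum over the blocks. The expected number of allocated items is at most
$$\frac2q\,\mathbb E\sum_a|I_a|+q\sqrt{\frac{mb\ln4}q}\le\frac{\alpha m}2+\sqrt{qmb\ln4}.$$
This holds for every random string. Being $\alpha$-competitive thus requires $b\ge\alpha^2m/(4q\ln4)=\Omega(\alpha^3m)$. ∎

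## 5 From Sparsification to Secretary Matching

In this section we prove Proposition 1.

The algorithm rejects the prefix read by the sparsifier. It gives the remaining $n'=|P|$ bidders arrival times in $[0,1]$, generated one at a time as uniform order statistics. It also gives them independent random labels for breaking ties. Conditioned on $P$, $H$ and the labels, the arrival times are independent and uniform.

Let $S\subseteq P$ be the set of bidders who have arrived, and let $H[S]$ be the part of $H$ incident to them. For a set $A$ of items, let $M(S,A)$ be a maximum-weight matching of $H[S]^{(D)}$ that uses only items in $A$. We choose it by a fixed rule based on the labels, so it does not depend on the order in which $S$ arrived.

> **Algorithm 2.** Maintain $H[S]^{(D)}$ and a set $A$ of available items, initially $[m]$. Before time $\tau$, reject all bidders. From time $\tau$ on:
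>
> 1. When bidder $i$ arrives, add her to $S$. If $M(S,A)$ contains an edge $ij$, match her to $j$ and remove $j$ from $A$. Otherwise reject her.
> 2. Each item has an independent Poisson clock whose rate at time $t$ is $1/t$. If the clock of $j\in A$ rings while $j$ is unmatched in $M(S,A)$, remove $j$ from $A$ without allocating it.

Bidders stay in $S$ whether they are matched or rejected. The matching $M(S,A)$ serves only to guide the next decision.

**Lemma 9.** *Condition on $P$, $H$ and the labels. At each time $t\in[\tau,1)$, the pair $(S,A)$ has the law*
$$\mu_t(S,A)=t^{|S|}(1-t)^{n'-|S|}\,s^{|A|}(1-s)^{m-|A|}.$$

*Proof.* The pair is a finite Markov chain in which each bidder outside $S$ arrives at rate $1/(1-t)$. The formula holds at $t=\tau$, where $s=1$. It suffices to check that $\mu_t$ solves the forward equation. For $i\in S$, we have
$$\frac{\mu_t(S-i,A)}{1-t}=\frac{\mu_t(S,A)}t.\tag{12}$$
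Let $\nu=|M(S,A)|$. Under $\mu_t$, the probability flows at $(S,A)$ are as follows.

- Arrivals and discards cause an outflow of $\mu_t(S,A)\big[\frac{n'-|S|}{1-t}+\frac{|A|-\nu}t\big]$.
- Arrivals of rejected bidders cause an inflow of $\mu_t(S,A)\frac{|S|-\nu}t$, by (12).
- For each $j\notin A$, the removal of $j$ causes an inflow of $\mu_t(S,A+j)/t$. If $j$ is matched in $M(S,A+j)$, this comes from the arrival of its partner, by (12). Otherwise it comes from the clock of $j$.

The terms involving $\nu$ cancel, and the net inflow is
$$\mu_t(S,A)\Big[\frac{|S|}t-\frac{n'-|S|}{1-t}-\frac{|A|}t\Big]+\frac1t\sum_{j\notin A}\mu_t(S,A+j).$$
Since $ds/dt=-s/t$, this equals the derivative of $\mu_t(S,A)$. ∎

*Proof of Proposition 1.* Condition as in Lemma 9. By (12), the expected weight allocated per unit time is
$$\sum_{S,A}\ \sum_{ij\in M(S,A)}\frac{\mu_t(S-i,A)}{1-t}\,w_{ij}=\frac1t\sum_{S,A}\mu_t(S,A)\,w(M(S,A)).$$
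Every edge of $H^{(D)}$ whose bidder is in $S$ belongs to $H[S]^{(D)}$. The last sum is therefore at least $\mathbb E[\mathsf{OPT}(H^{(D)}(t))]$. Integrating from $\tau$ to $1$ gives at least $\mathsf{Val}(H^{(D)})$, and we then remove the conditioning.

The stored graph has at most $mD$ edges. It is updated by inserting the new edges and evicting the lightest edge at each overfull item. A maximum-weight matching can be computed in $O(mD)$ words by shortest augmenting paths. The clocks can be simulated by one clock of rate $m/t$ that picks a uniformly random item at each ring. The total memory, including the sparsifier, is $M+O(mD)$ words. ∎

## A Technical Lemmas

*Proof of Lemma 3.* We use the identity $\psi(1/y)=1-\psi(y)$ for $y>0$, and the value
$$\langle\min\{s,t\}\rangle=2(\sqrt\tau-\tau)>0.477.\tag{13}$$
The second inequality of the lemma follows at once:
$$v_\sigma(Y,h)\ge\min\{1,Y\}\cdot\langle\min\{s,t\}-\tau\rangle\ge\tfrac1{10}\min\{1,Y\}.$$

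**A one-variable bound.** Define
$$\Gamma(y)=\langle\min\{s,(t-\tau)y\}\rangle=\langle\min\{t,(s-\tau)y\}\rangle=\int_\tau^1\min\Big\{1,\frac{y\tau(1-t)}{t^2}\Big\}\,dt.$$
This function is concave and non-decreasing, with $\Gamma(0)=0$. For $y\ge1$, let $u\in(\tau,1)$ solve $u^2=y\tau(1-u)$. Then
$$\Gamma(y)=u-\tau+y\tau\,(1/u-1+\ln u).$$
For $y=1$ we have $u=0.44986\ldots$ and $\Gamma(1)>0.237$. For $y=3$ we have $u=0.63483\ldots$ and $\Gamma(3)>0.399$.

We claim that
$$\Gamma(y)\ge\tfrac38(1-\psi(y))\qquad\text{for all }y\ge0.\tag{14}$$
The right side vanishes on $[0,1/3]$. On $[1/3,3]$ it equals the concave function $\frac3{16}\cdot\frac{3y-1}{1+y}$, whose tangents at $1$ and $2$ are $3y/16$ and $(4y+7)/48$. There are three ranges to check.

- On $[0,1]$, concavity gives $\Gamma(y)\ge0.237\,y\ge3y/16$.
- On $[1,3]$, the line $(4y+7)/48$ has endpoint values $11/48<0.237$ and $19/48<0.399$. It therefore lies below the concave function $\Gamma$.
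- For $y\ge3$, we have $\Gamma(y)\ge\Gamma(3)>3/8$.

This proves (14).

**The four extreme cases.** In the first inequality of the lemma, the left side is concave in $h$ and the right side is affine in $h$. It suffices to check $h\in\{0,Y\}$, and we may assume $Y>0$.

1. If $\sigma=0$ and $h=0$, the right side is zero.
2. If $\sigma=1$ and $h=0$, the inequality is (14).
3. If $\sigma=0$ and $h=Y$, then (14) gives
$$v_0(Y,Y)=\langle\min\{s-\tau,tY\}\rangle=Y\,\Gamma(1/Y)\ge\tfrac38Y\psi(Y).$$
4. If $\sigma=1$ and $h=Y$, then $v_1(Y,Y)=\langle\min\{s,tY\}\rangle\ge0.477\min\{1,Y\}$ by (13). Let $\rho(Y)=Y\psi(Y)+1-\psi(Y)$. For $Y\ge3$ we have $\rho(Y)=1$, and for $1\le Y\le3$,
$$\rho(Y)=1+\frac{(Y-1)(3-Y)}{2(1+Y)}\le\frac54.$$
Since $\rho(Y)=Y\rho(1/Y)$, it follows that $\rho(Y)\le\frac54\min\{1,Y\}$ for all $Y>0$. The inequality holds because $\frac38\cdot\frac54<0.477$. ∎
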